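# The exact limit of boosting for uplift modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uplift model decides which individuals should receive an action, using data from a treatment group and a control group. In classification, boosting turns weak models into an almost perfect one. We show that this fails for uplift models, and we determine exactly how much improvement is possible. Suppose the base models have edge $\gamma$ on every reweighting of the population, and each call to the base learner may optimize an arbitrary criterion over $k$ base models jointly. We give the minimax regret of boosting as an explicit function of $\gamma$, $k$ and the sizes of the four response types. We present an algorithm which attains this regret with a number of calls independent of the size of the base class. No algorithm can do better, with any amount of data, unless its number of calls is proportional to that size. Ordinary boosting ($k=1$) is therefore guaranteed to approach the optimal model only when one of the four types is absent. Otherwise, regret $r$ requires a joint search over about $\ln(1/r)/\sqrt{8\gamma}$ base models, and that many suffice.

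## 1 Introduction

A classifier is trained on examples whose correct answers are known. A model which selects customers for a campaign, or patients for a therapy, is not. Marketers distinguish four types of customer:

- *persuadables* buy only if contacted;
- *sleeping dogs* buy only if left alone;
- *sure things* always buy;
- *lost causes* never buy.

The decision matters only for the first two types. A randomized experiment shows one outcome per customer, so it never reveals anyone's type. This is the Fundamental Problem of Causal Inference [14].

Boosting works by concentrating on the cases which the current model gets wrong, and in uplift modeling those cases cannot be recognized. Sołtys and Jaroszewicz [23] adapted AdaBoost by introducing an observable substitute for the error, and proved bounds on its value on the training set. The substitute is large even for the optimal model, however. This leaves open the question behind their work: can weak uplift models be boosted into a strong one, and if not, how far can they be boosted?

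Theorem 1 answers this question with matching upper and lower bounds. As an illustration, take a population with 1% persuadables, 1% sleeping dogs and 10% sure things. One base model is guaranteed to capture a share $\gamma$ of the attainable gain over random targeting. The best possible algorithm which selects base models one at a time can guarantee at most $1.1\gamma$. If both outcomes could be observed, AdaBoost would capture almost all of the gain on the same worst-case populations.

The rest of this section fixes the notation, discusses earlier work and recalls the classical guarantee.

### 1.1 Notation and assumptions

Superscripts $T$ and $C$ refer to the treatment and control groups. Individuals come from a finite set $\mathcal X$ according to a distribution $P$ with full support, and $E$ denotes expectation under $P$. None of our bounds depends on $|\mathcal X|$.

Each group consists of $N$ independent records $(x,y)$ with $x\sim P$ and $y\in\{0,1\}$. The probabilities of success ($y=1$) are $\mu^T(x)$ and $\mu^C(x)$, and the uplift is $\tau=\mu^T-\mu^C$. The *profile* of the population is $\pi=(p,s,a,b)$, where
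$$
p=E\tau_+,\qquad s=E\tau_-,\qquad a=E\min\{\mu^T,\mu^C\},\qquad b=1-E\max\{\mu^T,\mu^C\}.
$$
These four numbers sum to one. If outcomes are deterministic, they are the fractions of persuadables, sleeping dogs, sure things and lost causes. We write
$$
G=p+s,\qquad \kappa=\min\{a,b\}.
$$

An uplift model is a function $f:\mathcal X\to\{-1,1\}$, where $1$ recommends the action. Its *regret* is the success probability it loses relative to the optimal model:
$$
\operatorname{Reg}(f)=E\big[|\tau|\,\mathbf 1(f\tau<0)\big]=\tfrac12\big(G-E[\tau f]\big).
$$
We call $E[\tau f]/G$ the *share* of $f$. It is $0$ for decisions made by a fair coin and $1$ for the optimal model. For balanced groups, the combined uplift error of [23] equals $\frac12(1-G)+\operatorname{Reg}(f)$.

Base models form a finite class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ which contains the constants and is closed under negation. We write $\mathcal H_k$ for the set of products of $k$ members of $\mathcal H$.

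### 1.2 Related work

Besides [23], boosting has been applied to treatment effects and treatment rules in [21, 24] and to off-policy learning in [19]. To our knowledge, the regret attainable under a weak learning assumption on the uplift itself has not been determined before.

The closest results concern classification with noisy labels. Kalai and Servedio [16] found the limit of black-box boosting under uniform noise. Diakonikolas et al. [6] did so under Massart noise, where each label is flipped with probability at most some $\eta<\frac12$. They attain error close to $\eta$ and show, assuming one-way functions, that black-box boosting cannot do better. Error close to $\eta$ is also attainable for large-margin halfspaces [3, 4, 8], while reaching the optimal error for halfspaces is hard for statistical query algorithms [4].

In uplift modeling, an unaffected individual acts as a label with noise rate exactly $\frac12$, so these upper bounds are vacuous. The lower bounds of [6, 16] use an uncooperative weak learner. Ours is unconditional and holds for a base learner which solves every optimization problem put to it exactly. Agnostic boosting [15] and boosting by multicalibration [12, 13] can reach optimal predictions, but under different weak learning conditions. Theorem 1 shows that an edge on the uplift is not enough.

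Several of our tools are borrowed.

- Algorithm 1 is a branching program in the style of [16, 20].
- Algorithm 2 uses inverse-margin weights as in [3, 8], and the nonconvex Frank–Wolfe analysis of [18].
- One-sided and nonnegative polynomials are used for learning in [7, 17].
- Their duality with distributions that agree on every $k$ coordinates is studied in [2]. Dagan and Feldman [5] constructed moment-matching distributions that are nearly separated by a margin, to prove a lower bound for non-interactive learning.
- The leave-one-out count in Appendix D is a form of the sampling lemma of [11].

The new contributions are the formula for the limit and the two matching arguments which establish it.

### 1.3 Boosting in the classification case

Suppose that under every weighting of the examples some base model has correlation at least $\gamma$ with the labels. Then $M$ rounds of AdaBoost give training error at most $e^{-M\gamma^2/2}$ [10]. The edge $\gamma$ affects only the speed of convergence, and any positive edge suffices for arbitrarily small error [22].

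This guarantee would carry over to uplift modeling if outcomes were deterministic and both were observed. One would discard the unaffected individuals and classify the others. With enough data, regret $r$ would take $O(\gamma^{-2}\log(1/r))$ calls to the base learner.

## 2 The limit of boosting in uplift modeling

In this section we define a general boosting algorithm and the weak learning assumption, and then state the main result.

### 2.1 A general uplift booster

A *booster of order $k$* is a possibly randomized procedure which receives both training sets and has access to $\mathcal H$ only through *calls*. In a call, it specifies an arbitrary real-valued criterion on $k$-tuples of functions $\mathcal X\to\{-1,1\}$. It receives the $k$-tuple of members of $\mathcal H$ which maximizes the criterion, together with their values on all of $\mathcal X$. Ties are broken by a fixed order which does not depend on $\mathcal H$. Criteria may depend on the data and on earlier answers. Computation is free, and the output may be any uplift model.

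Order one covers the three algorithms of [23], as well as gradient boosting with any loss and any transformation of the outcome. It also covers trees with tests from $\mathcal H$ grown greedily by any splitting criterion, at one call per node. Hence it covers ensembles of such trees, including separate ensembles for the two groups. Order $k$ also allows, for example, an exhaustive search for the best tree with $k$ tests.

### 2.2 An uplift analogue of weak learnability

A problem $(\mathcal X,P,\mu^T,\mu^C,\mathcal H)$ has *edge* $\gamma\in(0,1)$ if
$$
\max_{h\in\mathcal H}E[w\tau h]\ \ge\ \gamma\,E[w|\tau|]\qquad\text{for every } w:\mathcal X\to[0,\infty).
$$
That is, in every reweighted population some base model has share at least $\gamma$. By the minimax theorem, as in [9], this holds if and only if some $F^*\in\operatorname{conv}\mathcal H$ satisfies
$$
F^*\ge\gamma\ \text{ where }\tau>0,\qquad F^*\le-\gamma\ \text{ where }\tau<0. \tag{1}
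$$
In particular, some weighted vote of base models has zero regret. The question is whether a booster can find a model that good.

### 2.3 The minimax regret

Define $\theta>0$ by $\sinh^2\theta=2\gamma/(1-\gamma)$, and let
$$
\Lambda=\Lambda_k(\gamma)=\cosh^2(k\theta).
$$
Thus $\Lambda_1=(1+\gamma)/(1-\gamma)$, and $\Lambda-1\ge2\gamma$ for every $k$. If $G,\kappa>0$, let $\omega$ be the unique solution in $(0,G)$ of
$$
\frac1\omega+\frac1\kappa=\Lambda\left(\frac1{G-\omega}+\frac1\kappa\right). \tag{2}
$$
Otherwise let $\omega=0$. Finally, put
$$
\rho_k(\gamma,\pi)=\min\{p,\,s,\,\omega\}.
$$
The terms $p$ and $s$ are the regrets of treating nobody and of treating everybody.

**Theorem 1.** *Let $k\ge1$ and $\gamma,\varepsilon,\delta\in(0,1)$.*

*(i) Let $\eta=\frac{\varepsilon\gamma}{5}\big(\frac{1-\gamma}{8}\big)^k$. There is a booster of order $k$ which makes at most $\eta^{-3}$ calls and uses $N=O\big(\eta^{-5}(k\log|\mathcal H|+\log\frac1{\eta\delta})\big)$ records per group. On every problem with edge $\gamma$, without being told the profile $\pi$, it achieves*
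$$
\operatorname{Reg}(f)\le\rho_k(\gamma,\pi)+\varepsilon
$$
*with probability at least $1-\delta$.*

*(ii) For every profile $\pi$ there is $c=c(k,\gamma,\pi,\varepsilon)>0$ with the following property. Let $n\ge1/c$, let $N$ be arbitrary, and take any booster of order $k$ which makes at most $cn$ calls. Then there is a problem with edge $\gamma$, profile $\pi$, deterministic outcomes and $|\mathcal H|\le n$ on which its expected regret is at least*
$$
\rho_k(\gamma,\pi)-\varepsilon.
$$

Part (i) is proved in Appendix B and part (ii) in Appendix D. The theorem has three main consequences.

**When weak implies strong.** We have $\rho_k=0$ exactly when one of $p,s,a,b$ is zero. If all four are positive, no booster of fixed order making $o(|\mathcal H|)$ calls can guarantee vanishing regret.

**How much boosting adds.** Let $G,\kappa>0$ and $\gamma_k=(\Lambda_k-1)/(\Lambda_k+1)$. Then $\gamma_1=\gamma$, and $\gamma_k\sim k^2\gamma$ as $\gamma\to0$. Substituting $\omega=G(1-\Gamma)/2$ turns (2) into
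$$
\Gamma=\gamma_k\Big(1+\frac{G}{2\kappa}\,(1-\Gamma^2)\Big). \tag{3}
$$
The best share that can be guaranteed is the larger of $\Gamma$ and the share $|p-s|/G$ of the better constant model. Ordinary boosting thus multiplies the edge by at most $1+G/(2\kappa)$. This factor is close to one when effects are small compared with the baseline rates of success and failure.

| | $k=1$ | $k=2$ | $k=4$ | $k=8$ |
|---|---|---|---|---|
| $\kappa=5G$ | 0.055 | 0.207 | 0.613 | 0.961 |
| $\kappa=G/2$ | 0.100 | 0.354 | 0.792 | 0.984 |
| $\kappa=0$ | 1 | 1 | 1 | 1 |

*Table 1. The minimax share for $\gamma=0.05$ and $p=s$.*

**Which order is needed.** Let $\kappa>0$ and $0<r<\min\{p,s\}$. By (2), we have $\rho_k\le r$ if and only if
$$
\cosh^2(k\theta)\ \ge\ \frac{1/r+1/\kappa}{1/(G-r)+1/\kappa}.
$$
For a fixed profile, as $r,\gamma\to0$, the least such order is
$$
k=(1+o(1))\,\frac{\ln(1/r)}{\sqrt{8\gamma}}.
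$$
In the classification case, order one always suffices.

The linear number of calls in part (ii) cannot be increased beyond a constant factor. With $O(|\mathcal H|)$ calls a booster can list the whole class and then simulate any order. So the obstacle lies in the search for base models rather than in a shortage of data.

### 2.4 The extremal polynomial

Both bounds rest on one extremal problem, whose value is $\Lambda$. The following lemma gives its primal and dual solutions. For measures on $\{-1,1\}^K$, write $Q\equiv Q'$ if their marginals on every set of $k$ coordinates agree.

**Lemma 1.** *(a) There is a polynomial $q$ of degree $k$ such that $q\ge0$ on $[-1,1]$, $q\le1$ on $[\gamma,1]$ and $q\ge\Lambda$ on $[-1,-\gamma]$. The absolute values of its coefficients sum to at most $B=(8/(1-\gamma))^k$.*

*(b) There are numbers $\Lambda'>1$ arbitrarily close to $\Lambda$ for which the following holds. For some $K\ge k$ there are distributions $Q_+,Q_-,Q_0$ on $\{-1,1\}^K$ such that the average of the coordinates is always at least $\gamma$ under $Q_+$, always at most $-\gamma$ under $Q_-$, and*
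$$
Q_-\equiv\Lambda'Q_+-(\Lambda'-1)Q_0 .
$$

See Appendix A for the proof.

## 3 Optimal uplift boosting algorithms

We give two algorithms. The first attains the limit for every order. The second shows that for $k=1$ a plain weighted vote is enough.

Both begin with the same *orientation step*. If the success rates in the two training sets sum to more than one, exchange the sets and replace every $y$ by $1-y$. This replaces $(\mu^T,\mu^C)$ by $(1-\mu^C,1-\mu^T)$, which preserves $\tau$ and exchanges $a$ with $b$. After this step only successes are used. For a function $\varphi$ on $\mathcal X$, write
$$
\hat S^T(\varphi)=\frac1N\sum_{i=1}^N y_i^T\varphi(x_i^T),\qquad S^T(\varphi)=E[\mu^T\varphi],
$$
and define $\hat S^C$ and $S^C$ likewise. After orientation,
$$
\hat S^T(1)+\hat S^C(1)\le1,\qquad a-b=S^T(1)+S^C(1)-1. \tag{4}
$$
Hence $a=\kappa$ up to sampling error.

### 3.1 Balanced branching

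For a set $L\subseteq\mathcal X$, let $t_L$ be the fraction of the training successes in $L$ which come from the treatment group. If $L$ contains no successes, let $t_L=\frac12$.

> **Algorithm 1.** Input: the training sets, $k$ and $\eta$.
>
> 1. Orient the data. Start with the partition $\{\mathcal X\}$.
> 2. For each cell $L$, use one call to find $g_L\in\mathcal H_k$ maximizing
> $$\hat D_L(g)=(1-t_L)\,\hat S^T(\mathbf 1_Lg)-t_L\,\hat S^C(\mathbf 1_Lg).$$
> 3. If $\sum_L\hat D_L(g_L)\le\eta$, stop. Output the model which treats exactly the cells with $t_L\ge\frac12$.
> 4. Split each cell $L$ according to the value of $g_L$. Divide $[0,1]$ into $\lceil1/\eta\rceil$ equal intervals, and merge all pieces whose values of $t$ lie in the same interval. Return to step 2.

This algorithm satisfies Theorem 1(i). It also has counterparts of the three properties sought in [23]:

- The two groups carry equal total weight in every call.
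- The current model is forgotten, since it has weighted error $\frac12$ in every cell.
- A training potential decreases in every round.

### 3.2 A weighted vote

Let $k=1$ and fix $\lambda\in[0,1]$. For $u\in[0,1]$, put
$$
z(u)=\Lambda\,\frac{u-\gamma}{u+\gamma},\qquad \chi(u)=\min\{1,\ (2\lambda-z(u))_+\},
$$
and put $\chi(u)=1$ for $u<0$. A record with margin $u$ receives the weight
$$
w(u)=\frac{\chi(u)}{\gamma+|u|}.
$$
Let $C_\gamma=4/((1-\gamma)\gamma^2)$.

> **Algorithm 2.** Input: the training sets, $\gamma$, $\lambda$ and $\varepsilon$.
>
> 1. Orient the data. Set $F=0$.
> 2. Use one call to find $h\in\mathcal H$ maximizing
> $$\hat\Delta(F,h)=\hat S^T\big(w(F)(h-F)\big)-\hat S^C\big(w(-F)(h-F)\big).$$
> 3. If $\hat\Delta(F,h)\le\varepsilon/2$, stop. Output the model which treats where $F\ge0$.
> 4. Set $F\leftarrow(1-\beta)F+\beta h$, with $\beta=\varepsilon/(8C_\gamma)$. Return to step 2.

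**Theorem 2.** *Algorithm 2 makes at most $1+32\,C_\gamma\,\varepsilon^{-2}\ln(1+1/\gamma)$ calls. For every profile there is a value of $\lambda$, depending only on $\gamma$, $G$ and $\kappa$, with the following property. On every problem with that profile and edge $\gamma$, $N=O(C_\gamma^2\,\varepsilon^{-2}\log(|\mathcal H|/\delta))$ records per group suffice to give $\operatorname{Reg}(f)\le\omega+\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C. The best of this vote and the two constant models has regret at most $\rho_1+\varepsilon$.

Unlike in AdaBoost, the weight of a record decreases as the vote against it grows. Such a record may belong to a sure thing, for whom no decision is wrong.

## 4 Worst-case populations

We now describe the populations behind Theorem 1(ii), beginning with an example.

Let $k=1$, $\gamma=\frac13$ and $(p,s,a,b)=(0.3,\,0.1,\,0.3,\,0.3)$. There are three useful base models. A random two of them recommend treating each persuadable. A random one recommends treating each sleeping dog. All three recommend treating everyone else. Their majority vote is optimal and satisfies (1).

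Each of the three models recommends treatment for $\frac56$ of the treated successes. The fraction is also $\frac56$ among treated failures, control successes and control failures. Taken alone, a useful model therefore looks exactly like a useless one which recommends treatment at random with probability $\frac56$. If $\mathcal H$ contains many useless models of this kind, no criterion can single out a useful one. The booster can do no better than treating everybody, with regret $0.1$. This is the solution of (2).

The next lemma extends the example to all orders. An *observed class* means one of the four combinations of group and outcome.

**Lemma 2.** *Let $R,W,a,b>0$ sum to one, let $\kappa=\min\{a,b\}$, and suppose*
$$
\frac1W+\frac1\kappa>\Lambda\Big(\frac1R+\frac1\kappa\Big). \tag{5}
$$
*Draw an individual's type with probabilities $(R,W,a,b)$. For some $K\ge k$ one can attach to the individual a random string in $\{-1,1\}^K$, with a law depending on the type, so that:*

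1. *the average of the string is at least $\gamma$ for persuadables and at most $-\gamma$ for sleeping dogs;*
2. *there is a distribution $\bar Q$ such that, given any observed class, the law of the string is $\equiv\bar Q$.*

*Proof.* By (5), $R>W$. Choose $\Lambda'$ in Lemma 1(b) so that (5) still holds with $\Lambda'$ in place of $\Lambda$. Put
$$
Q(\xi)=(1-\xi)Q_++\xi Q_0,\qquad \xi_0=\frac{W(\Lambda'-1)}{R-W}.
$$
Inequality (5) for $\Lambda'$ rearranges to $\xi_0(1+R/\kappa)<1$. Hence $\bar Q=Q(\xi_0)$ and all four laws below are probability distributions.

| type | mass | law of the string | mass $\times\,(\xi-\xi_0)$ |
|---|---|---|---|
| persuadable | $R$ | $Q_+=Q(0)$ | $-R\xi_0$ |
| sleeping dog | $W$ | $Q_-\equiv Q(1-\Lambda')$ | $-R\xi_0$ |
| sure thing | $a$ | $Q(\xi_0+R\xi_0/a)$ | $R\xi_0$ |
| lost cause | $b$ | $Q(\xi_0+R\xi_0/b)$ | $R\xi_0$ |

The second row uses the identity $W(\xi_0+\Lambda'-1)=R\xi_0$. Each observed class consists of one type from the first two rows and one from the last two. The mean of $\xi$ in the class is therefore $\xi_0$. Since $Q(\xi)$ is affine in $\xi$, claim 2 follows. Claim 1 is part of Lemma 1(b). ∎

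## 5 Conclusions

We have determined the minimax regret of boosting for uplift modeling, for every edge, every profile and every order of search. Observing only one outcome changes the role of the edge. In classification it sets the number of rounds. In uplift modeling it also limits the final quality of the model, and raising that limit requires searching over several base models jointly.

The lower bound is a worst-case statement about procedures which reach the base models through calls. It does not conflict with the gains observed on particular datasets in [23]. Nor is it a bound on the running time of algorithms which inspect all of $\mathcal H$. Whether such algorithms need time exponential in $1/\sqrt\gamma$ remains open.

## Appendix A. Proof of Lemma 1

(a) Let $\mathsf T_k$ be the Chebyshev polynomial of the first kind, and put
$$
q(u)=\tfrac12\big(1+\mathsf T_k(y(u))\big),\qquad y(u)=\frac{1+\gamma-2u}{1-\gamma}.
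$$
The map $y$ is decreasing and sends $[\gamma,1]$ onto $[-1,1]$. So $0\le q\le1$ on $[\gamma,1]$, and $q$ is decreasing and at least $1$ on $[-1,\gamma]$. Since $y(-\gamma)=(1+3\gamma)/(1-\gamma)=\cosh2\theta$,
$$
q(-\gamma)=\tfrac12(1+\cosh2k\theta)=\Lambda.
$$

Next, $\mathsf T_k(y)=2^{k-1}\prod_{i=1}^k(y-y_i)$ with $|y_i|\le1$. The absolute values of the coefficients of each factor $y(u)-y_i$ sum to at most $4/(1-\gamma)$. This gives the bound $B$.

(b) Take nodes $-1\le v\le-\gamma$ and $\gamma\le u_0<\dots<u_k\le1$. By Lagrange interpolation, every polynomial $\phi$ of degree at most $k$ satisfies
$$
\phi(v)=\sum_{i=0}^k\ell_i\,\phi(u_i),\qquad \ell_i=\prod_{j\ne i}\frac{v-u_j}{u_i-u_j}. \tag{6}
$$
The sign of $\ell_i$ is $(-1)^i$, and $\sum_i\ell_i=1$. Put $\Lambda'=\sum_{i\text{ even}}\ell_i$. Then $\sum_{i\text{ odd}}|\ell_i|=\Lambda'-1>0$.

For the nodes given by $v=-\gamma$ and $y(u_i)=\cos(i\pi/k)$, the value $q(u_i)$ is $1$ for even $i$ and $0$ for odd $i$. Applying (6) to $q$ gives $\Lambda'=\Lambda$. By continuity, there are admissible rational nodes with $\Lambda'$ arbitrarily close to $\Lambda$.

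Fix such nodes, and choose $K\ge k$ so that $K(1+u)/2$ is an integer for each node $u$, including $v$. Let $U_u$ be the uniform distribution on strings with average $u$. Under $U_u$, a given pattern on $k$ coordinates with $j$ entries equal to $1$ has probability
$$
\frac{\big(K(1+u)/2\big)_j\,\big(K(1-u)/2\big)_{k-j}}{(K)_k},
$$
where $(\cdot)_j$ is the falling factorial. This is a polynomial of degree $k$ in $u$, so (6) gives $U_v\equiv\sum_i\ell_iU_{u_i}$. Take
$$
Q_-=U_v,\qquad Q_+=\frac1{\Lambda'}\sum_{i\text{ even}}\ell_iU_{u_i},\qquad Q_0=\frac1{\Lambda'-1}\sum_{i\text{ odd}}|\ell_i|\,U_{u_i}.\qquad∎
$$

## Appendix B. Proof of Theorem 1(i)

For $R,\alpha\ge0$, define
$$
\Psi(R,\alpha)=\frac{R\alpha}{\Lambda\alpha+(\Lambda-1)R}=\min_{0\le\lambda\le1}\left[\frac{\lambda^2R}{\Lambda}+\frac{(1-\lambda)^2\alpha}{\Lambda-1}\right], \tag{7}
$$
with $\Psi(0,0)=0$. The second form shows that $\Psi$ is nondecreasing, superadditive and $1/(\Lambda-1)$-Lipschitz in $\alpha$. The definition of $\omega$ says that $\omega=\Psi(G-\omega,\kappa)$. By monotonicity, for $W\in[0,G]$ and $e\ge0$,
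$$
W\le\Psi(G-W,\kappa)+e\quad\Longrightarrow\quad W\le\omega+e. \tag{8}
$$

**Number of calls.** Consider the potential
$$
\Phi=\sum_L\Big[\hat S^T(\mathbf 1_L)(1-t_L)^2+\hat S^C(\mathbf 1_L)\,t_L^2\Big].
$$
It is the least squared error with which a function constant on cells predicts the group of a success. Let $n_L=\hat S^T(\mathbf 1_L)+\hat S^C(\mathbf 1_L)$. By (4), $\sum_Ln_L\le1$, so initially $\Phi\le\frac14$.

On a cell with $n_L>0$, predicting $t_L+g_L\hat D_L(g_L)/n_L$ instead of $t_L$ lowers the error by $\hat D_L(g_L)^2/n_L$. By the Cauchy–Schwarz inequality, splitting therefore lowers $\Phi$ by at least $\big(\sum_L\hat D_L(g_L)\big)^2>\eta^2$.

Merging raises $\Phi$ by at most $\eta^2/4$, as one sees by predicting the midpoints of the intervals. So step 4 is executed at most $1/(3\eta^2)$ times. The number of calls is at most $(1+1/(3\eta^2))\lceil1/\eta\rceil\le\eta^{-3}$.

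**From the sample to the population.** Consider all partitions obtainable by at most $1/(3\eta^2)$ rounds of splitting by members of $\mathcal H_k$ and merging arbitrarily into at most $\lceil1/\eta\rceil$ cells. Consider all functions $\varphi=\sum_L\mathbf 1_Lg_L$ built on these partitions with $g_L\in\mathcal H_k$. This family does not depend on the data, and the logarithm of its size is $O(\eta^{-3}(k\log|\mathcal H|+\log(1/\eta)))$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat S(\varphi)-S(\varphi)|\le\eta/2$ for all such $\varphi$, in both groups and both orientations. Assume this event. Since $\mathcal H_k$ is closed under negation, in each group the final partition satisfies
$$
\sum_L\max_{g\in\mathcal H_k}\big|\hat S(\mathbf 1_Lg)-S(\mathbf 1_Lg)\big|\le\eta/2.
$$
Put
$$
d_L=\max_{g\in\mathcal H_k}\big|(1-t_L)S^T(\mathbf 1_Lg)-t_LS^C(\mathbf 1_Lg)\big|.
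$$
The stopping rule and (4) now give
$$
\sum_Ld_L\le2\eta,\qquad a\le\kappa+\eta. \tag{9}
$$

**One cell.** Let $W_L$ be the part of the regret incurred in $L$. Let $R_L=E[\mathbf 1_L|\tau|]-W_L$ and $a_L=E[\mathbf 1_L\min\{\mu^T,\mu^C\}]$. We claim that
$$
W_L\le\Psi(R_L,a_L)+\frac{4Bd_L}{\Lambda-1},\qquad W_L\le R_L+2d_L. \tag{10}
$$

Suppose $t_L\ge\frac12$. The other case follows by exchanging the groups and replacing $F^*$ by $-F^*$. The cell is treated, so $R_L=E[\mathbf 1_L\tau_+]$ and $W_L=E[\mathbf 1_L\tau_-]$. With $r=(1-t_L)/t_L\in[0,1]$, we have
$$
\big|S^C(\mathbf 1_Lg)-rS^T(\mathbf 1_Lg)\big|\le2d_L\qquad\text{for all }g\in\mathcal H_k. \tag{11}
$$
Taking $g=1$ gives
$$
|W_L+a_L-r(R_L+a_L)|\le2d_L. \tag{12}
$$
Since $r\le1$, this implies the second part of (10).

For $0\le j\le k$, the power $(F^*)^j$ is a convex combination of members of $\mathcal H_k$. So (11) holds for $g=q(F^*)$ with right-hand side $2Bd_L$. Let
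$$
A=E\big[\mathbf 1_L\min\{\mu^T,\mu^C\}\,q(F^*)\big]\ge0.
$$
By (1) and Lemma 1(a),
$$
S^C(\mathbf 1_Lq(F^*))\ge\Lambda W_L+A,\qquad S^T(\mathbf 1_Lq(F^*))\le R_L+A.
$$
Since $(1-r)A\ge0$, it follows that
$$
\Lambda W_L\le rR_L+2Bd_L.
$$

If $R_L=0$, this proves (10). Otherwise, (12) gives $rR_L\le R_L(W_L+a_L)/(R_L+a_L)+2d_L$, and hence
$$
W_L\Big(\Lambda-\frac{R_L}{R_L+a_L}\Big)\le\frac{R_La_L}{R_L+a_L}+4Bd_L.
$$
The bracket on the left is at least $\Lambda-1$. Dividing by it proves (10).

**Summing over cells.** Let $W=\sum_LW_L=\operatorname{Reg}(f)$. By (9), (10) and the properties of $\Psi$,
$$
W\le\Psi(G-W,a)+\frac{8B\eta}{\Lambda-1}\le\Psi(G-W,\kappa)+\frac{9B\eta}{2\gamma}.
$$
Since $\eta=\varepsilon\gamma/(5B)$, implication (8) yields $W\le\omega+\varepsilon$.

The second part of (10) gives $W_L\le\min\{E[\mathbf 1_L\tau_+],E[\mathbf 1_L\tau_-]\}+2d_L$. Therefore also $W\le\min\{p,s\}+4\eta\le\min\{p,s\}+\varepsilon$. ∎

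## Appendix C. Proof of Theorem 2

**Number of calls.** Since $z(0)=-\Lambda$, the function $\chi$ is continuous at $0$. Also $|z'|\le2\Lambda/\gamma$. Thus $0\le w\le1/\gamma$, and $w$ is Lipschitz with constant $(2\Lambda+1)/\gamma^2\le C_\gamma$.

Let $\psi(u)=\int_u^1w$ and $\Phi(F)=\hat S^T(\psi(F))+\hat S^C(\psi(-F))$. Then $\Phi\ge0$, and $\Phi(0)\le\ln(1+1/\gamma)$ by (4). By Taylor's theorem, each update lowers $\Phi$ by at least
$$
\beta\hat\Delta(F,h)-2C_\gamma\beta^2\ge\frac{\varepsilon^2}{32C_\gamma}.
$$
The bound on the number of calls follows.

**From the sample to the population.** Let $\Delta$ be the population version of $\hat\Delta$. We use standard facts about Rademacher complexity [1]. For $\operatorname{conv}\mathcal H$ it is $O(\sqrt{\log|\mathcal H|/N})$. It is subadditive, and composition with a $C$-Lipschitz map multiplies it by $O(C)$.

The function $w(\pm F)F$ is a $2C_\gamma$-Lipschitz function of $F$. Moreover, $\gamma w(\pm F)h=|h+\gamma w(\pm F)|-1$. So the functions appearing in $\hat\Delta$ form classes of complexity $O(C_\gamma\sqrt{\log|\mathcal H|/N})$, and they are bounded by $2/\gamma$.

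Apply symmetrization, McDiarmid's inequality and (4), with a union bound over the two orientations. For the stated $N$, with probability at least $1-\delta$,
$$
\sup_{F,h}|\hat\Delta(F,h)-\Delta(F,h)|\le\varepsilon/4,\qquad a\le\kappa+\varepsilon\gamma/2.
$$
Since $\Delta$ is affine in $h$, the final $F$ satisfies $\Delta(F,F^*)\le3\varepsilon/4$.

**A pointwise bound.** We have
$$
\Delta(F,F^*)=E\Big[\tau_+\,w(F)(F^*-F)+\tau_-\,w(-F)(F-F^*)+\min\{\mu^T,\mu^C\}\big(w(F)-w(-F)\big)(F^*-F)\Big].
$$
Fix a point, put $u=|F|$, and abbreviate $z=z(u)$ and $\chi=\chi(u)$. Note that
$$
1-z=\frac{(\Lambda-1)(1-u)}{u+\gamma}\ge0.
$$
The definition of $\chi$ gives $\chi\le(2\lambda-z)_+$ and $1-\chi\le\big(2(1-\lambda)-(1-z)\big)_+$. Hence
$$
\chi z\le\lambda^2,\qquad (1-\chi)(1-z)\le(1-\lambda)^2.
$$
Using (1), we bound the terms as follows.

- If the decision is wrong, the factor multiplying $|\tau|$ is at least $w(-u)(\gamma+u)=1$.
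- If the decision is right, that factor is at least $w(u)(\gamma-u)=-\chi z/\Lambda\ge-\lambda^2/\Lambda$.
- The factor multiplying $\min\{\mu^T,\mu^C\}$ is at least $-(1-\chi)(1-u)/(\gamma+u)\ge-(1-\lambda)^2/(\Lambda-1)$.

With $W=\operatorname{Reg}(f)$ and $\Lambda-1\ge2\gamma$, we obtain
$$
W\le\frac{\lambda^2(G-W)}{\Lambda}+\frac{(1-\lambda)^2\kappa}{\Lambda-1}+\varepsilon.
$$
Choose $\lambda$ to attain the minimum in (7) at $(G-\omega,\kappa)$. Then $(W-\omega)(1+\lambda^2/\Lambda)\le\varepsilon$. ∎

## Appendix D. Proof of Theorem 1(ii)

We may assume $\rho_k>\varepsilon$, so all entries of $\pi$ are positive. Put $W=\rho_k-\varepsilon/2$ and $R=G-W$. Since $0<W<\omega$, inequality (5) holds. Take $K$ and $\bar Q$ from Lemma 2, and set
$$
c=\frac{\varepsilon}{16\,kK\binom Kk},\qquad m+1=\Big\lfloor\frac{n-2}{2K}\Big\rfloor\ge\frac n{4K}.
$$
Let $M\le cn$ bound the number of calls. We construct a random problem and bound the booster's expected regret on it.

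**Step 1: the problem.** Since $W\le\min\{p,s\}$, we have $W\le p\le R$. Choose $\zeta\in[0,1]$ with $\zeta R+(1-\zeta)W=p$. Take a large set $\mathcal X$, and do the following independently for each $x\in\mathcal X$.

1. Draw a sign $\sigma(x)$, equal to $1$ with probability $\zeta$.
2. Draw a type and a string as in Lemma 2. If $\sigma(x)=-1$, negate the string and exchange the types persuadable and sleeping dog.
3. Draw $m$ further independent strings from $\bar Q$ and multiply them by $\sigma(x)$.

The type determines both outcomes of $x$, and it has distribution $\pi$. The coordinates of the first string define $K$ *useful* base models. The other strings define $m$ *decoy blocks* $V_1,\dots,V_m$ of $K$ models each.

Let $\mathcal H^0$ consist of the constants, the decoys and their negations. Let $\mathcal H$ also include the useful models and their negations. Then $|\mathcal H|\le2K(m+1)+2\le n$. The average of the useful models satisfies (1), so the problem always has edge $\gamma$.

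For now, let $P$ be uniform. Below, $o(1)$ refers to $|\mathcal X|\to\infty$ with all other parameters fixed. The $2N$ training points are distinct with probability $1-o(1)$, and we condition on this event. Let $Z$ consist of $\sigma$, the training sets and the booster's random seed.

**Step 2: any $k$ useful models look like decoys.** Fix a set $J$ of $k$ useful models. Given $Z$, their values are independent across the points $x$, and independent of the decoys.

At a training point, $Z$ reveals only $\sigma(x)$ and one observed class. Exchanging persuadables with sleeping dogs only permutes the observed classes. So by Lemma 2, the $k$ values have the law of the $J$-coordinates of $\sigma(x)$ times a string drawn from $\bar Q$. Averaging over outcomes shows that the same is true at every other point.

We can therefore complete these $k$ models to a block $V_0^J$, by drawing the remaining coordinates at each point from the corresponding conditional law under $\bar Q$. Given $Z$, the blocks $V_0^J,V_1,\dots,V_m$ are then independent and identically distributed.

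**Step 3: few blocks matter.** Run the booster on the class formed by these $m+1$ blocks, their negations and the constants. Call a block *pivotal* if deleting it changes the sequence of answers.

The answers contain at most $kM$ models. For each nonconstant one, mark one block which supplies it. Deleting an unmarked block leaves every answer available, so by induction on the calls the run is unchanged. Hence at most $kM$ blocks are pivotal. By symmetry,
$$
\Pr\big(V_0^J\text{ is pivotal}\big)\le\frac{kM}{m+1}. \tag{13}
$$

**Step 4: the useful models are rarely found.** Suppose the runs on $\mathcal H$ and on $\mathcal H^0$ differ, and consider the first call with different answers. The answer from $\mathcal H$ is preferred to every tuple from $\mathcal H^0$. Up to sign, it involves at most $k$ useful models, all lying in some set $J$ of size $k$.

This tuple is available when $V_0^J$ is added to $\mathcal H^0$. So adding $V_0^J$ changes the run at this call or earlier, which means that $V_0^J$ is pivotal. By (13) and a union bound over $J$, the two runs differ with probability at most
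$$
\binom Kk\frac{kM}{m+1}\le\frac\varepsilon4.
$$

**Step 5: the regret.** The output on $\mathcal H^0$ is a function of $Z$ and the decoys. For $x$ outside the training sets, these are independent of the type of $x$ given $\sigma(x)$.

Given $\sigma(x)$, the two affected types have probabilities $R$ and $W$ in some order, and $R>W$. Either decision at $x$ therefore has expected regret at least $W$. Regret lies in $[0,1]$, so the actual output has expected regret at least $W-\varepsilon/4-o(1)$.

**Step 6: the exact profile.** With probability $1-o(1)$, all four types occur in $\mathcal X$. Condition on this event. Replace $P$ by the distribution which is uniform within each type and gives the types exactly the masses $\pi$. Condition (1) is unaffected.

By the law of large numbers, the expected total variation distance between the old and new $P$ is $o(1)$. The expected regret changes by at most $2N+1$ times this distance. For large $\mathcal X$ it is therefore at least $W-\varepsilon/2=\rho_k-\varepsilon$. Some realization of the random problem has expected regret at least this large. ∎
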